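# Conformal Robust Control Has Quadratic Regret and an Exact Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal robust control designs a linear quadratic regulator by minimizing the worst-case cost over a calibrated operator-norm ball of dynamics. Patel, Rayan and Tewari bounded the regret of this controller by a term linear in the conformal radius $q$, plus a domain gap term. We show that the regret is quadratic in $q$ and that no domain gap term is needed. The main reason is that, below an explicit radius, the nonconvex min-max problem has a saddle point, so the robust controller is exactly the Riccati gain of the least favorable model. Its regret is then at most $16p^2q^2$ times the robust value, where $p$ bounds the Riccati matrices on the ball. This holds for every initial state distribution, and no controller can improve it in general by more than a universal constant. In continuous time with $n$ states, the saddle point exists up to a radius of order $1/(np)$, and this order is sharp. We also give quadratic bounds beyond this radius, and a linearly convergent algorithm for the robust controller that needs no inner maximization.

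## 1 Introduction

In control co-design, a controller must be chosen for a plant whose dynamics are only predicted from its design parameters. Patel, Rayan and Tewari (2024), hereafter PRT, surround the prediction with a conformal ball and minimize the worst-case LQR cost over that ball. Their main theorem gives a distribution-free regret bound that is linear in the radius.

Ignoring the uncertainty gives a better known rate. The certainty equivalent controller has regret quadratic in the model error, once that error is small enough (Mania et al., 2019; Simchowitz and Foster, 2020). A quadratic rate is also known when the robust objective is changed from worst-case cost to worst-case regret (Fujinami et al., 2025). Neither result covers the minimizer of the worst-case cost. The optimal cost varies to first order across the ball, so a gain can be min-max optimal while wasting a first-order amount on the easier models.

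We analyze the worst-case cost minimizer itself. Our contributions are the following.

- **A saddle point theorem.** Below an explicit radius, the robust controller is the Riccati gain of the least favorable model in the ball (Theorem 3.2).
- **A quadratic regret guarantee.** Under the coverage hypothesis of PRT, the regret is of second order, with explicit constants and no domain gap term (Theorem 3.3).
- **An exact synthesis method.** Alternating Riccati solutions with polar decompositions converges linearly to the global robust optimum (Theorem 3.5).
- **Matching examples.** The regret bound and the continuous-time radius are optimal up to universal constants (Section 5).

## 2 Background

### 2.1 Conformal Prediction

Let $\theta$ be a design, $C=[A,B]\in\mathbb R^{n\times(n+m)}$ its dynamics, and $f(\theta)$ a prediction of $C$. For matrices, $\|\cdot\|$ is the operator norm. Split conformal prediction takes $q$ to be a suitable quantile of the calibration scores $\|C^{(i)}-f(\theta^{(i)})\|$ and returns
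$$\mathcal U(\theta)=\{C':\|C'-f(\theta)\|\le q\}.$$
Under exchangeability (Shafer and Vovk, 2008),
$$\mathbb P_{\Theta,C}\big(C\in\mathcal U(\Theta)\big)\ge1-\alpha. \tag{1}$$
As in the regret theorems of PRT, (1) is our only statistical hypothesis. We take $q>0$.

### 2.2 LQR

Write $z=(x,u)$ and $\partial x=Cz$, where $\partial x$ means $\dot x$ in continuous time and $x_{t+1}$ in discrete time. The stage cost is $z^\top Sz$ with $S=\operatorname{diag}(Q,R)\succ0$. We scale the cost so that $S\succeq I$, which changes no controller. The initial state has second moment $X_0\succeq0$, so a fixed $x_0$ corresponds to $X_0=x_0x_0^\top$.

For a gain $u=-Kx$, put $W=[I,-K^\top]^\top$ and $M=CW$. If $M$ is stable, let $P=P_{K,C}$ and $X$ solve
$$\begin{aligned}
M^\top P+PM+W^\top SW&=0, & MX+XM^\top+X_0&=0 &&\text{(continuous time)},\\
M^\top PM-P+W^\top SW&=0, & MXM^\top-X+X_0&=0 &&\text{(discrete time)}.
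\end{aligned}$$
The infinite-horizon cost is $J(K,C)=\operatorname{tr}(PX_0)$. We set $J=\infty$ if $M$ is unstable. Define
$$N=P\ \text{ (continuous time)},\qquad N=PM\ \text{ (discrete time)},\qquad \Gamma=NXW^\top .$$
Then $\nabla_CJ=2\Gamma$. In both settings $\|N\|\le\|P\|$, since $M^\top PM\preceq P$ in discrete time.

A stabilizable $C$ has a Riccati gain $K^*(C)$, which satisfies $RK=B^\top N$. Its matrix $P(C):=P_{K^*(C),C}$ satisfies $P(C)\preceq P_{K,C}$ for every stabilizing $K$. We write $J^*(C)=\operatorname{tr}(P(C)X_0)$, and $W(C),N(C),\Gamma(C)$ for the matrices above at $K=K^*(C)$.

### 2.3 Conformal Robust Control

The robust problem of PRT is
$$\phi^*(\theta)=\min_K\phi(K),\qquad \phi(K)=\max_{C'\in\mathcal U(\theta)}J(K,C'). \tag{2}$$
The regret of a minimizer $K_{\rm rob}$ is $\mathcal R(\theta,C)=J(K_{\rm rob},C)-J^*(C)$. Their Theorems 3.4 and 3.5, and the discrete-time analogues, state that
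$$\mathbb P\big(0\le\mathcal R\le 2Lq+\Delta_{\rm dom}\big)\ge1-\alpha. \tag{3}$$
Here $L$ is a Lipschitz constant of $J$ in the dynamics. The domain gap $\Delta_{\rm dom}$ is the loss on the true system from allowing only gains that stabilize all of $\mathcal U(\theta)$. They show that it vanishes under an eigenvalue margin condition on a diagonalizable closed loop, and do not bound it otherwise.

## 3 Methodology

We define the constants in Section 3.1, state the saddle point and regret theorems in Sections 3.2 and 3.3, and treat synthesis in Sections 3.4 and 3.5. Proofs are in the appendices. Statements cover both time settings unless noted.

### 3.1 Problem Formulation

Throughout, (2) is assumed feasible: some gain stabilizes every model in $\mathcal U=\mathcal U(\theta)$. Define
$$p=\max_{C\in\mathcal U}\|P(C)\|,\qquad \eta=4pq,\qquad \chi=p\max_{C\in\mathcal U}\|W(C)N(C)^{-1}\|,$$
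with $\chi=\infty$ if some $N(C)$ is singular. Set
$$\nu=\min\{n,\chi\}\ \text{ in continuous time},\qquad \nu=\chi\ \text{ in discrete time}.$$
Thus $\eta$ is a normalized radius and $\nu\ge1$ is a condition number. Both depend on $\theta$ and not on $X_0$. They can be bounded from the prediction alone.

**Lemma 3.1.** Let $\widehat p=\|P(f(\theta))\|$. If $2\widehat pq<1$, then (2) is feasible and $p\le\widehat p/(1-2\widehat pq)$. Moreover,
$$\chi\le 2p\max_{\mathcal U}\|C\|\ \text{ (continuous time)},\qquad
\chi\le p\max_{\mathcal U}\big(\|A^{-1}\|(1+\|B\|^2)+\|B\|\big)\ \text{ (discrete time)}.$$
In continuous time, $q\le1/(18n\widehat p)$ implies $\nu\eta\le1/4$.

### 3.2 Least Favorable Dynamics

Call $C^\dagger$ *least favorable* if it maximizes $J^*$ over $\mathcal U$, and put $K^\dagger=K^*(C^\dagger)$. We always have $\phi^*\ge J^*(C^\dagger)$. In general $J$ is neither convex in $K$ nor concave in $C$, so the usual minimax theorems do not give equality.

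**Theorem 3.2 (Saddle point).** Suppose $\nu\eta\le1/4$. For every $X_0\succeq0$ and every least favorable $C^\dagger$,
$$J(K^\dagger,C)\le J(K^\dagger,C^\dagger)\le J(K,C^\dagger)\qquad\text{for all }C\in\mathcal U\text{ and all }K.$$
Hence $K^\dagger$ solves (2) and $\phi^*=\max_{\mathcal U}J^*$. If $X_0\succ0$, then $K^\dagger$ is the only solution.

No control law costs less than $J^*(C^\dagger)$ on $C^\dagger$. So in this regime, dynamic, nonlinear and adaptive controllers cannot lower the worst-case cost either.

The proof uses the curvature of the ball. An operator-norm ball has flat faces, and its curvature at the maximizer of a linear function is weighted by the singular values of that function. The singular values of $\Gamma$ can be tiny or zero. We show that the whole nonlinear part of $J$ is bounded by the same weights, which is why no lower bound on $X_0$ is needed.

### 3.3 Regret Consequences of Coverage

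When $\nu\eta\le1/4$ we take $K_{\rm rob}=K^\dagger$. By Theorem 3.2 this is only a tie-breaking rule, and it has no effect if $X_0\succ0$. Proposition 5.2 shows that some such rule is necessary. When $\nu\eta>1/4$, $K_{\rm rob}$ is any minimizer of (2). One exists if $X_0\succ0$, and otherwise we assume existence, as PRT do.

Let $\kappa=\phi^*/(p\,\lambda_{\min}(X_0))$, with $\kappa=\infty$ for singular $X_0$, and define
$$\varepsilon(\theta)=\begin{cases}\eta^2,&\nu\eta\le1/4,\\[2pt]
\min\big\{1,\ \eta,\ (\tfrac52+\kappa\eta^2)^2\eta^2\big\},&\nu\eta>1/4.\end{cases}$$

**Theorem 3.3 (Deterministic, continuous or discrete time).** Under (1),
$$\mathbb P_{\Theta,C}\big(0\le\mathcal R(\Theta,C)\le\varepsilon(\Theta)\,\phi^*(\Theta)\big)\ge1-\alpha .$$
On the coverage event, the following also hold.

1. If $\nu\eta\le1/4$, then
$$\mathcal R\le\frac{16p^2q^2}{1-16p^2q^2}\,J^*(C).$$
2. If $\eta<1$, then $\Delta_{\rm dom}=0$, $\phi^*\le J^*(C)/(1-\eta)$, and $\kappa\le\operatorname{tr}X_0/\big((1-\eta^2)\lambda_{\min}(X_0)\big)$.

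This replaces both terms of (3) by one second-order term, without any diagonalizability assumption. Note that $\varepsilon\le4\nu\eta^2$ at every radius. In continuous time, therefore, $\mathcal R\le64np^2q^2\phi^*$ for every $X_0$ and every feasible radius.

The term involving $\kappa$ covers discrete-time systems with singular $A$, and its leading constant is universal. For $\eta\ge1$ the theorem only says $\mathcal R\le\phi^*$. Section 5.1 shows that (2) can be infeasible once $\widehat pq=1$.

**Corollary 3.4 (Stochastic).** Add white noise of covariance or intensity $\Sigma$ to the dynamics.

1. For the long-run average cost, Theorems 3.2 and 3.3 hold with $X_0=\Sigma$.
2. For continuous time with weights $e^{-\beta t}Q$ and $e^{-\beta t}R$, they hold with $X_0+\Sigma/\beta$ in place of $X_0$ and $[A-\frac\beta2I,B]$ in place of each $[A,B]$. If $\nu\eta\le1/4$ and $\eta+\beta p<1$, they remain true when gains must stabilize the undiscounted dynamics.

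### 3.4 Optimization Algorithm

By Theorem 3.2 it suffices to maximize $J^*$ over the ball. For a compact singular value decomposition $\Gamma=\sum_i\sigma_i\ell_ir_i^\top$ with all $\sigma_i>0$, let $\operatorname{polar}(\Gamma)=\sum_i\ell_ir_i^\top$.

> **Algorithm 1 (Riccati–polar iteration).** Set $C_0=f(\theta)$. For $k=0,1,\dots$:
>
> 1. Solve the Riccati equation for $K_k=K^*(C_k)$.
> 2. Solve the Lyapunov equation for $X$ and form $\Gamma_k=\Gamma(C_k)$.
> 3. Set $C_{k+1}=f(\theta)+q\operatorname{polar}(\Gamma_k)$.

This is the Frank–Wolfe method with unit steps, applied to $J^*$. It has no tuning parameters.

### 3.5 Convergence Guarantees

**Theorem 3.5.** Suppose $\nu\eta\le1/4$ and let $\lambda=\min\{9/10,\,4\nu\eta\}$. Every iterate $K_k$ stabilizes all of $\mathcal U$ and satisfies the regret bound of Theorem 3.3(1). Furthermore,
$$\phi(K_k)-\phi^*\le10\,\eta\,\lambda^{k+1}\phi^*.$$

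PRT state linear convergence for a policy subgradient method, assuming exact inner maximization and robustly stabilizing iterates. Theorem 3.5 needs neither assumption. We do not use their result. The last step of its proof bounds $\phi$ at the new iterate from above by the cost at the previous maximizer, whereas that cost is a lower bound.

## 4 Related Works

Dean et al. (2020) obtained a linear suboptimality bound for a convex relaxation of robust LQR. Mania et al. (2019) proved the quadratic rate for certainty equivalence and discussed an apparent trade-off between that rate and robustness. Simchowitz and Foster (2020) bounded the certainty equivalent regret by $142\|P\|^8$ times the squared Frobenius error, for $X_0=I$ and operator-norm error at most $1/(54\|P\|^5)$. Over a ball of radius $q$ this is of order $np^8q^2$, while the first case of Theorem 3.3 gives $16np^3q^2$ for the robust controller. Newton et al. (2026) give frequency-domain Riccati perturbation bounds. Our Lemma A.2(iv) is a certainty equivalence bound in this line of work, and we use it as a tool.

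The closest fast rate for a robust design is that of Fujinami et al. (2025). They minimize the worst-case regret, a formulation they describe as nonstandard and adopt to simplify the analysis. That controller inherits the worst-case regret bound of any competitor, which is not true of (2). For Wasserstein uncertainty in the noise, Martin and Belgioioso (2026) prove a bound linear in the radius.

Designing for a least favorable model is an old idea. For uncertain noise statistics, saddle points were established by Looze et al. (1983) and by Taşkesen et al. (2023), who also compute them by Frank–Wolfe. For uncertain parameters, the article *Design of minimax robust LQG controllers under parameter and noise uncertainties* (1994) proposes the controller of the least favorable model and gives conditions for a saddle point. Savkin and Petersen (1995) solve a minimax problem for the larger uncertainty class defined by integral quadratic constraints. The principle that a small ball can make a smooth problem behave convexly is due to Polyak (2001), for Hilbert balls. What Theorem 3.2 adds is an explicit radius for constant real perturbations in the operator norm, uniform in $X_0$ and of sharp order.

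## 5 Examples

The examples below are proved in Appendix E.

### 5.1 Sharpness of the Regret

**Proposition 5.1.** Let $\widehat p>0$ and $q\le1/(18\widehat p)$. There is a scalar continuous-time problem with $\|P(f(\theta))\|=\widehat p$ and conformal radius $q$ in which any gain chosen from $\theta$ and the calibration data has regret at least $\widehat p^{\,3}q^2/3$ with probability at least $1/2$. In this problem $\varepsilon\phi^*\le23\,\widehat p^{\,3}q^2$. With the same prediction and $q=1/\widehat p$, (2) is infeasible.

Thus, for $\alpha<1/2$, the first case of Theorem 3.3 has the optimal powers of both $q$ and $p$.

**Proposition 5.2.** For each $q\le1/18$ there is a continuous-time problem with $n=2$, $\widehat p=1/2$, a fixed unit initial state and $\nu\eta\le1/4$, in which some minimizer of (2) has regret $q(1-2q)/8$ on a model in $\mathcal U$.

With a fixed initial state and arbitrary tie-breaking, the linear rate in (3) is therefore attained.

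### 5.2 Sharpness of the Radius

**Proposition 5.3.**

1. For every sufficiently large $n$ there is a feasible continuous-time problem with $X_0\succ0$ and $q=2/((n-1)\widehat p)$ for which $\phi^*>\max_{\mathcal U}J^*$.
2. In discrete time with $f(\theta)=[0,1]$ and $Q=R=X_0=1$, we have $\phi^*>\max_{\mathcal U}J^*$ for all $q\in(0,1)$.

So the radius $1/(18n\widehat p)$ is optimal up to a constant, and invertibility of $A$ cannot be dropped from the discrete-time saddle point theorem.

## 6 Discussion

For an accurate predictor, conformal robust control is certainty equivalence at the least favorable model. It attains the exact worst-case optimum and the fast regret rate together.

Some cases remain open. For $1/\nu\lesssim\eta<1$, we do not know whether the quadratic constant can be made independent of $\nu$ and $\kappa$. In discrete time with both $A$ and $X_0$ singular, our bound is only linear. We also do not treat finite horizons or general time-varying weights, which PRT allow, because the best static gain is then not a Riccati gain.

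## Appendix A: Trajectory Pairing Lemma

For square-integrable signals, let $\langle a,b\rangle$ be $\mathbb E\int_0^\infty a^\top b\,dt$ or $\mathbb E\sum_{t\ge0}a_t^\top b_t$, with norm $\|\cdot\|_2$. Put $\langle a,b\rangle_S=\langle a,Sb\rangle$, so that $\|a\|_2\le\|a\|_S$. The *trajectory of $(K,C)$* is the closed-loop signal $z=Wx$ started at $x_0$. It satisfies $J(K,C)=\|z\|_S^2$. Let $\xi^+=\xi$ in continuous time and $\xi^+_t=\xi_{t+1}$ in discrete time, so that $\|\xi^+\|_2\le\|\xi\|_2$.

**Lemma A.1.** Let $K$ stabilize $C$ and let $P=P_{K,C}$. Suppose $z=Wx$, $v=(\xi,u)$, $w$ and $w'$ are square integrable, with $\partial x=Cz+w$ and $\partial\xi=Cv+w'$. If $v=W\xi$ or $K=K^*(C)$, then
$$\langle v,z\rangle_S=\mathbb E\,\xi_0^\top Px_0+\langle w',Nx\rangle+\langle P\xi^+,w\rangle. \tag{4}$$

*Proof.* At each time,
$$v^\top SWx=\begin{cases}-(Cv)^\top Px-\xi^\top PMx&\text{(continuous time)},\\ \xi^\top Px-(Cv)^\top PMx&\text{(discrete time)}.\end{cases}$$
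For $v=W\xi$ this is the Lyapunov equation. For $v=(0,u)$ it follows from $RK=B^\top N$, which holds for the Riccati gain. Every $v$ is a sum of vectors of these two kinds.

Substitute $Cv=\partial\xi-w'$ and $Mx=\partial x-w$. The right side becomes $w'^\top Nx+(\xi^+)^\top Pw$, plus either $-\frac{d}{dt}(\xi^\top Px)$ or $\xi_t^\top Px_t-\xi_{t+1}^\top Px_{t+1}$. Now integrate or sum. Square integrability removes the boundary term at infinity. ∎

Part (iii) of the next lemma is the classical cost difference identity (see Fazel et al., 2018).

**Lemma A.2.** Let $K$ stabilize $C$. Put $P=P_{K,C}$, $C'=C+E$ and $\delta=2\|P\|\|E\|$.

- (i) If $\partial x=CWx+w$ and $x_0=0$, then $\|Wx\|_S\le2\|P\|\|w\|_2$.
- (ii) If $\delta<1$, then $K$ stabilizes $C'$ and $P_{K,C'}\preceq P/(1-\delta)$.
- (iii) Let $z,z^*$ be the trajectories of $(K,C)$ and $(K^*(C),C)$, and let $v=z-z^*$. Then $J(K,C)-J^*(C)=\|v\|_S^2=\langle v,z\rangle_S$.
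- (iv) If $K=K^*(C)$ and $\delta<1$, then $J(K,C')-J^*(C')\le\delta^2J(K,C')$.

*Proof.* (i) Taking $v=z$ in (4) gives $\|z\|_S^2\le2\|P\|\|w\|_2\|z\|_S$.

(ii) Suppose $K$ stabilizes $C+sE$, where $s\in[0,1]$. Apply (4) to the trajectory of that system from any fixed $x_0$, with $v=z$ and $w=w'=sEz$. This gives $\|z\|_S^2\le x_0^\top Px_0+\delta\|z\|_S^2$, so $P_{K,C+sE}\preceq P/(1-\delta)$.

The set of such $s$ is open in $[0,1]$ and contains $0$. It is also closed. Indeed, a limit point of these bounded matrices is a positive semidefinite solution of the limiting Lyapunov equation, and $W^\top SW\succ0$ then forces stability. So the set contains $1$.

(iii) The signal $v$ obeys the dynamics $C$ from the zero state. So (4), applied at the Riccati gain, gives $\langle v,z^*\rangle_S=0$. Both equalities follow.

(iv) Take $z,v$ as in (iii) for the pair $(K,C')$. Apply (4) at $(K,C)$ with $w=Ez$ and $w'=Ev$. Then $\|v\|_S^2=\langle v,z\rangle_S\le\delta\|v\|_S\|z\|_S$. ∎

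We record three consequences.

- Applying (ii) in both directions shows that $P(\cdot)$ is continuous on the open set of stabilizable models. So $p<\infty$, and least favorable models exist.
- If $X_0\succ0$, then (iii) shows that $K^*(C)$ is the only gain with cost $J^*(C)$.
- If $X_0\succ0$, then (2) has a minimizer. Along a minimizing sequence the matrices $P_{K,C}$ are bounded. So are the gains, since $\|W\|\le2\|P\|\|C\|$ in continuous time and $\|W\|^2\le\|P\|$ in discrete time. By the limit argument in (ii), any limit gain stabilizes each $C\in\mathcal U$ at cost at most $\phi^*$.

*Proof of Lemma 3.1.* The first claim is Lemma A.2(ii) at $K^*(f(\theta))$.

In continuous time, put $Y=WP^{-1}$. Multiplying the Lyapunov equation by $P^{-1}$ on both sides gives $Y^\top SY=-CY-(CY)^\top$. Hence $\|Y\|\le2\|C\|$.

In discrete time, $RK=B^\top N$ and $P^{-1}N=A-BK$ give $A=(P^{-1}+BR^{-1}B^\top)N$. So $N$ is invertible exactly when $A$ is, and then
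$$N^{-1}=A^{-1}(P^{-1}+BR^{-1}B^\top),\qquad KN^{-1}=R^{-1}B^\top.$$
The bound follows from $P\succeq I$ and $R\succeq I$.

Finally, $q\le1/(18n\widehat p)$ gives $p\le\frac98\widehat p$, and hence $4npq\le1/4$. ∎

## Appendix B: Saddle Point Analysis

Assume $\eta<1$ and $\nu<\infty$. Fix $C\in\mathcal U$ and $K=K^*(C)$, with trajectory $z=Wx$ and $\Gamma=\sum_i\sigma_i\ell_ir_i^\top$. Define
$$\Lambda_L=(\Gamma\Gamma^\top)^{1/2},\qquad \Lambda_R=(\Gamma^\top\Gamma)^{1/2},$$
$$\bar C=f(\theta)+q\operatorname{polar}(\Gamma),\qquad g(C')=\operatorname{tr}\big(\Gamma^\top(\bar C-C')\big).$$
The first lemma gives the weighted curvature of the ball.

**Lemma B.1.** For $C'\in\mathcal U$ and $D=C'-\bar C$, both $\operatorname{tr}(D^\top\Lambda_LD)$ and $\operatorname{tr}(D\Lambda_RD^\top)$ are at most $2q\,g(C')$. In particular $g(C')\ge0$.

*Proof.* Let $\Delta=C'-f(\theta)$. Since $\|\Delta\|\le q$,
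$$\operatorname{tr}(D\Lambda_RD^\top)=\sum_i\sigma_i|\Delta r_i-q\ell_i|^2\le\sum_i\sigma_i\big(2q^2-2q\,\ell_i^\top\Delta r_i\big)=2q\,g(C').$$
The other bound is the same computation with $|\Delta^\top\ell_i-qr_i|^2$. ∎

The second lemma shows that the same weights control the closed-loop signals.

**Lemma B.2.** Let $C'=C+E\in\mathcal U$, and let $z'$ be the trajectory of $(K,C')$. Then
$$\|E^\top Nx\|_2^2\le p\operatorname{tr}(E^\top\Lambda_LE),\qquad
\|z'-z\|_S^2\le\frac{4\nu p}{(1-\eta)^2}\operatorname{tr}(E\Lambda_RE^\top).$$

*Proof.* We use operator monotonicity of the square root: $0\preceq Y\preceq Z$ implies $Y^{1/2}\preceq Z^{1/2}$. Since $N^\top N\preceq p^2I\preceq p^2W^\top W$,
$$(NXN^\top)^2\preceq p^2NXW^\top WXN^\top=p^2\Gamma\Gamma^\top.$$
So $NXN^\top\preceq p\Lambda_L$. The first bound follows because $\|E^\top Nx\|_2^2=\operatorname{tr}(E^\top NXN^\top E)$.

For the second, let $d=z'-z$ and $P'=P_{K,C'}$. Lemma A.2(ii) gives $\|P'\|\le p/(1-\eta)$. The signal $d$ is the zero-state response of the closed loop $(K,C')$ to the input $Ez$.

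*The bound with $\chi$.* We have $WXW^\top=WN^{-1}\Gamma$, and this matrix is symmetric. Therefore
$$(WXW^\top)^2=\Gamma^\top(WN^{-1})^\top(WN^{-1})\Gamma\preceq(\chi/p)^2\,\Gamma^\top\Gamma,$$
so $WXW^\top\preceq(\chi/p)\Lambda_R$. By Lemma A.2(i),
$$\|d\|_S^2\le4\|P'\|^2\operatorname{tr}(EWXW^\top E^\top)\le\frac{4\chi p}{(1-\eta)^2}\operatorname{tr}(E\Lambda_RE^\top).$$

*The bound with $n$, in continuous time.* Let $G=(i\omega I-M)^{-1}$. The two Lyapunov equations give
$$G^*W^\top SWG=PG+G^*P,\qquad GX_0G^*=GX+XG^*.$$
By the first identity, $|WGa|^2\le2|Pa||Ga|\le2|Pa||WGa|$ for all $a\in\mathbb C^n$. So $H=WGP^{-1}$ has norm at most $2$. By the second, the spectral density of $z$ is
$$\Phi(\omega):=WGX_0G^*W^\top=H\Gamma+(H\Gamma)^*\succeq0 .$$
Its quadratic form vanishes on $\ker\Gamma$, so its range lies in the span of the $r_i$. Also,
$$\sum_i\frac{r_i^\top\Phi r_i}{\sigma_i}=\sum_i2\operatorname{Re}(r_i^\top H\ell_i)\le4n.$$
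On that span, $\Lambda_R^{-1/2}\Phi\Lambda_R^{-1/2}$ is thus positive semidefinite with trace at most $4n$. Hence $\Phi(\omega)\preceq4n\Lambda_R$ for every $\omega$.

With $G'=(i\omega I-C'W)^{-1}$, Parseval's identity gives $\frac1{2\pi}\int G'^*W^\top SWG'\,d\omega=P'$ and
$$\|d\|_S^2=\frac1{2\pi}\int\operatorname{tr}\big(G'^*W^\top SWG'\,E\Phi E^\top\big)d\omega\le4n\operatorname{tr}(P'E\Lambda_RE^\top).$$
The bound on $\|P'\|$ completes the proof. ∎

**Lemma B.3.** Let $\rho=2\nu\eta/(1-\eta)^2$. For $C'\in\mathcal U$, write $g=g(C)$ and $g'=g(C')$. Then
$$J(K,C')-J^*(C)\le2(g-g')+2\rho\big(\sqrt g+\sqrt{g'}\big)^2, \tag{5}$$
$$J^*(\bar C)-J^*(C)\ge2(1-pq)\,g. \tag{6}$$

*Proof.* Let $K'$ be any gain stabilizing $C'=C+E$, let $z'$ be the trajectory of $(K',C')$, and put $d=z'-z$. The state part $\xi$ of $d$ satisfies $\partial\xi=Cd+Ez'$ and $\xi_0=0$. So (4) gives
$$\langle d,z\rangle_S=\langle Ez',Nx\rangle=\operatorname{tr}(\Gamma^\top E)+\langle d,E^\top Nx\rangle.$$
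Since $\operatorname{tr}(\Gamma^\top E)=g-g'$, expanding $\|z+d\|_S^2$ yields the exact identity
$$J(K',C')-J^*(C)=2(g-g')+2\langle d,E^\top Nx\rangle+\|d\|_S^2. \tag{7}$$

For (5), take $K'=K$ and write $E=(C'-\bar C)-(C-\bar C)$. By Lemma B.1 and the triangle inequality, both weighted traces in Lemma B.2 are at most $s^2:=2q(\sqrt g+\sqrt{g'})^2$. The last two terms of (7) therefore sum to at most
$$\Big(\frac{4\sqrt\nu}{1-\eta}+\frac{4\nu}{(1-\eta)^2}\Big)ps^2\le\frac{8\nu ps^2}{(1-\eta)^2}=2\rho\big(\sqrt g+\sqrt{g'}\big)^2 .$$

For (6), take $C'=\bar C$ and $K'=K^*(\bar C)$, so that $g'=0$. The last two terms of (7) sum to at least $-\|E^\top Nx\|_2^2$. This is at least $-2pqg$, by Lemma B.1 and the first bound of Lemma B.2. ∎

*Proof of Theorem 3.2.* The hypothesis gives $\eta\le1/4$, $pq\le1/16$ and $\rho\le8/9$. By Lemma A.2(ii), $K^\dagger$ stabilizes all of $\mathcal U$. Apply Lemma B.3 at $C=C^\dagger$. Since $\bar C\in\mathcal U$ and $C^\dagger$ maximizes $J^*$, (6) forces $g=0$. Then (5) gives
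$$J(K^\dagger,C')-J^*(C^\dagger)\le-2(1-\rho)g'\le0\qquad\text{for all }C'\in\mathcal U.$$
The other saddle inequality is the optimality of the Riccati gain. Any solution $K$ of (2) has $J(K,C^\dagger)\le\phi^*=J^*(C^\dagger)$, so $K=K^\dagger$ if $X_0\succ0$. ∎

## Appendix C: Regret Analysis

*Proof of Theorem 3.3.* By (1), it suffices to prove the bounds for fixed $\theta$ and every $C\in\mathcal U$. Write $K=K_{\rm rob}$. We have $0\le\mathcal R\le J(K,C)\le\phi^*$, which settles the case $\eta\ge1$. Assume $\eta<1$. Any two models in $\mathcal U$ are within $2q$ of each other, so Lemma A.2 applies to their Riccati gains with $\delta\le\eta$.

*The case $\nu\eta\le1/4$.* Here $K=K^*(C^\dagger)$, and Lemma A.2(iv) gives $\mathcal R\le\eta^2J(K,C)\le\eta^2\phi^*$. Substituting $J(K,C)=J^*(C)+\mathcal R$ gives item 1.

*The bound $\eta\phi^*$ and item 2.* By Lemma A.2(ii), $K^*(C)$ stabilizes all of $\mathcal U$. So $\Delta_{\rm dom}=0$ and
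$$\phi^*\le\phi(K^*(C))\le J^*(C)/(1-\eta).$$
Hence $\mathcal R\le\phi^*-J^*(C)\le\eta\phi^*$. By Lemma A.2(iv),
$$\phi^*\le\phi(K^\dagger)\le J^*(C^\dagger)/(1-\eta^2). \tag{8}$$
Since $J^*(C^\dagger)\le p\operatorname{tr}X_0$, this gives the bound on $\kappa$.

*The remaining bound.* Assume $X_0\succ0$. By (8), $J(K,C^\dagger)-J^*(C^\dagger)\le\eta^2\phi^*$. Because $P_{K,C^\dagger}\succeq P(C^\dagger)$, it follows that
$$\|P_{K,C^\dagger}\|\le p+\frac{\eta^2\phi^*}{\lambda_{\min}(X_0)}=p(1+\kappa\eta^2).$$
Let $z$, $y$ and $z^\dagger$ be the trajectories of $(K,C)$, $(K,C^\dagger)$ and $(K^\dagger,C^\dagger)$. Put $E=C-C^\dagger$, and take $v$ from Lemma A.2(iii) for $(K,C)$. Then
$$\mathcal R=\|v\|_S^2=\langle v,z-y\rangle_S+\langle v,y-z^\dagger\rangle_S+\langle v,z^\dagger\rangle_S .$$
We bound the three terms in turn.

- The signal $z-y$ is the zero-state response of $(K,C^\dagger)$ to $Ez$. By Lemma A.2(i), $\|z-y\|_S\le\eta(1+\kappa\eta^2)\sqrt{\phi^*}$.
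- By Lemma A.2(iii), $\|y-z^\dagger\|_S\le\eta\sqrt{\phi^*}$.
- By (4) at $(K^\dagger,C^\dagger)$ with $w=0$ and $w'=Ev$, we have $\langle v,z^\dagger\rangle_S\le\frac\eta2\|v\|_S\sqrt{\phi^*}$.

Together these give $\|v\|_S\le(\frac52+\kappa\eta^2)\,\eta\sqrt{\phi^*}$. ∎

*Proof of Corollary 3.4.* The average cost of a stabilizing gain is $\operatorname{tr}(P_{K,C}\Sigma)$, which gives item 1.

For item 2, put $C_\beta=[A-\frac\beta2I,B]$. The initial state contributes $\operatorname{tr}(P_{K,C_\beta}X_0)$ to the cost. Noise entering at time $s$ contributes $e^{-\beta s}\operatorname{tr}(P_{K,C_\beta}\Sigma)\,ds$. The total is $\operatorname{tr}(P_{K,C_\beta}(X_0+\Sigma/\beta))$, and the shifted models again form a ball of radius $q$.

Finally, $\|C'-C_\beta\|\le2q+\beta/2$ for $C,C'\in\mathcal U$. If $\eta+\beta p<1$, Lemma A.2(ii) shows that every $K^*(C_\beta)$ stabilizes every $C'\in\mathcal U$. Both $K^\dagger$ and the comparator then satisfy the stronger constraint. ∎

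## Appendix D: Convergence Guarantee

*Proof of Theorem 3.5.* Each $C_k$ lies in $\mathcal U$, so Lemma A.2(ii) and (iv) give stability and the regret bound.

Apply Lemma B.3 at $C=C_k$, where $\bar C=C_{k+1}$. With $a=\sqrt g+\sqrt{g'}$, the right side of (5) equals $4a\sqrt g-2(1-\rho)a^2$, which is at most $2g/(1-\rho)$. Put
$$h_k=\phi^*-J^*(C_k)\ge0,\qquad \lambda_0=1-(1-\rho)(1-pq).$$
Using (6),
$$h_k\le\phi(K_k)-J^*(C_k)\le\frac{2g}{1-\rho}\le\frac{h_k-h_{k+1}}{1-\lambda_0}.$$
Hence $h_{k+1}\le\lambda_0h_k$ and $\phi(K_k)-\phi^*\le\lambda_0h_k/(1-\lambda_0)$.

We have $\lambda_0\le1-\frac19\cdot\frac{15}{16}<\frac9{10}$ and $\lambda_0\le\rho+pq\le(\frac{32}9+\frac14)\nu\eta\le4\nu\eta$. Appendix C gives $h_0\le\eta\phi^*$, which completes the proof. ∎

## Appendix E: Analysis of the Examples

### E.1 Proof of Proposition 5.1

Take $Q=R=X_0=1$ and $f\equiv[0,1/\widehat p]$. Let $C$ be uniform on $C_\pm=[\pm q,1/\widehat p]$, independently of $\theta$ and of the calibration data. Every score equals $q$.

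Put $t=\widehat pq$ and $s=\sqrt{1+t^2}$. For $k>\pm t$ we have $J(k,C_\pm)=\widehat p(1+k^2)/(2(k\mp t))$, and so
$$J(k,C_\pm)-J^*(C_\pm)=\widehat p\,\frac{(k-s\mp t)^2}{2(k\mp t)}.$$
This is convex in $k$ and vanishes at $s\pm t$. If $k\le s$, the regret on $C_+$ is at least its value at $k=s$. If $k\ge s$, the same holds on $C_-$. Both values are at least $\widehat pt^2/(2(s+t))\ge\widehat p^{\,3}q^2/3$.

By Lemma 3.1 and Theorem 3.2, $\phi^*=p\le\frac98\widehat p$. So $\varepsilon\phi^*=16p^3q^2\le23\,\widehat p^{\,3}q^2$. At $q=1/\widehat p$ the ball contains the unstabilizable model $[0,0]$. ∎

### E.2 Proof of Proposition 5.2

Take $m=1$, $f=[-I_2,0]$, $S=I$ and $x_0=e_1$. Then $\widehat p=1/2$, and Lemma 3.1 gives $\nu\eta\le1/4$. Put $p_1=1/(2(1-q))$. The model $[-(1-q)I,0]$ shows that $\phi^*\ge p_1$.

Let $K=(0,k)$ with $1+k^2=1/(2q)$, and let $\Pi=p_1\operatorname{diag}(1,1/q)$. Along $\dot x=-x+\Delta z$ with $\|\Delta\|\le q$,
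$$\frac d{dt}x^\top\Pi x+|z|^2\le-2x^\top\Pi x+\frac q{p_1}|\Pi x|^2+(1+qp_1)|z|^2=-\frac{p_1}2x_2^2\le0 .$$
So $K$ stabilizes all of $\mathcal U$ and $\phi(K)\le p_1$. Thus $K$ solves (2).

On $C=[-I+qe_2e_1^\top,0]$ the input has no effect, and $x_2(t)=qte^{-t}$. The regret is $k^2\int x_2^2\,dt=k^2q^2/4=q(1-2q)/8$. ∎

### E.3 Proof of Proposition 5.3

**Item 1.** Let $d=n-1$ be large and $q=2/d$. Let $Z$ be the $d\times d$ shift with $Ze_j=e_{j+1}$ and $Ze_d=0$. Put $A_f=-dI+2Z$ and $\widehat A=\operatorname{diag}(A_f,0)$, and write the state as $(x,y)\in\mathbb R^d\times\mathbb R$. We first take $S=I$ and study
$$\mathcal A=\{[\widehat A+\Delta,e_n]:\|\Delta\|\le q\}.$$
The nominal Riccati matrix has norm $1$, so the nominal gain stabilizes all of $\mathcal A$ by Lemma A.2(ii). Let $\mathcal A_0\subset\mathcal A$ consist of the models with block diagonal $\Delta$.

*Step 1: for $X_0=e_1e_1^\top$, $\max_{\mathcal A}J^*>\max_{\mathcal A_0}J^*$.*

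On $\mathcal A_0$ the optimal cost is $j(\Delta_f)=\int|e^{(A_f+\Delta_f)t}e_1|^2dt$, where $\Delta_f$ is the upper left block of $\Delta$. Let $\Delta_f$ maximize $j$. Put $M=A_f+\Delta_f$, and let $P,X$ solve
$$M^\top P+PM=-I,\qquad MX+XM^\top=-e_1e_1^\top.$$
Since $\|M+dI\|\le3$, we have $\|P\|\le1/(2(d-3))$. The gradient of $j$ is $2\Gamma$ with $\Gamma=PX$. By first-order optimality, $\Delta_f$ maximizes $\operatorname{tr}(\Gamma^\top\,\cdot\,)$ over the ball. The computation in Lemma B.1 then gives
$$\Gamma^\top\Delta_f=q(XP^2X)^{1/2}\preceq q\|P\|X. \tag{9}$$

Next we show that $X\succ0$. If not, the Hautus test gives a left eigenvector $w$ of $M$ with $w_1=0$. Then, for some $\mu\in\mathbb C$, the vector $r=Z^\top w-\mu w$ satisfies $|r|\le|w|/d$. Here $r_j=w_{j+1}-\mu w_j$, with $w_1=w_{d+1}=0$. Solve this recursion forward if $|\mu|\le1$ and backward otherwise. In either case $(w_2,\dots,w_d)$ is obtained by convolving $r$ with $d-1$ coefficients of modulus at most $1$. So $|w|\le(d-1)|r|<|w|$, a contradiction.

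Let $h=(I-M)^{-1}e_1$, $F=(I-M)^{-1}(I+M)$ and $\tau=h^\top X^{-1}h$. The equation for $X$ gives $X-2hh^\top=FXF^\top$. Taking determinants, $1-2\tau=(\det F)^2$. Each eigenvalue $\mu$ of $M$ satisfies $|\mu+d|\le3$, so
$$\frac{|1+\mu|^2}{|1-\mu|^2}=1-\frac4d+O(d^{-2}).$$
Therefore $\tau\to(1-e^{-4})/2$ as $d\to\infty$, and $q\tau>\|P\|$ for large $d$.

Fix such a $d$ and put $v=X^{-1}h$. For small $s>0$, let
$$\Delta_s=\begin{bmatrix}\Delta_f(I-s^2vv^\top)^{1/2}&0\\ sq\,v^\top&0\end{bmatrix}.$$
Then $\Delta_s^\top\Delta_s\preceq q^2I$. Under this perturbation the input does not affect $x$. By (9) and $v^\top Xv=\tau$,
$$\int|x|^2dt\ge j(\Delta_f)-s^2q\|P\|\tau-O(s^4).$$
Also $\dot y=u+sq\,v^\top x$ and $y(0)=0$. For any input of finite cost, integration by parts gives
$$\int e^{-t}(y-u)\,dt=sq\int e^{-t}v^\top x\,dt=sq\tau+O(s^3).$$
By Cauchy–Schwarz, $\int(y^2+u^2)\,dt\ge s^2q^2\tau^2-O(s^4)$. The optimal cost is thus at least
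$$j(\Delta_f)+s^2q\tau\big(q\tau-\|P\|\big)-O(s^4),$$
which exceeds $j(\Delta_f)$ for small $s$.

*Step 2: there is a duality gap over $\mathcal A$.*

By continuity, the strict inequality of Step 1 persists for $X_0=e_1e_1^\top+\sigma I$ with some $\sigma>0$. Suppose that $\min_K\max_{\mathcal A}J=\max_{\mathcal A}J^*$. A minimizer $K$ exists as in Appendix A, and it must be the Riccati gain of every maximizer of $J^*$.

Let $[A,e_n]$ be a maximizer with Riccati matrix $P$, and put $D=\operatorname{diag}(I_d,-1)$. Then $[DAD,e_n]$ is also a maximizer, with Riccati matrix $DPD$. Equality of the gains reads $e_n^\top P=e_n^\top DPD$, which forces $P=DPD$. Averaging the two Riccati equations shows that $P\succ0$ is also the Riccati matrix of $[(A+DAD)/2,e_n]\in\mathcal A_0$. This contradicts the strict inequality.

*Step 3: the full ball.*

Take $f(\theta)=[\widehat A,be_n]$, $Q=I$ and $R=b^2$ with $b\ge1$. Then $\widehat p=1$, and (2) is feasible. Rescaling the input restores $S=I$ and turns the ball into
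$$\{[\widehat A+\Delta_A,\ e_n+\Delta_B/b]:\|[\Delta_A,\Delta_B]\|\le q\}.$$
This set contains $\mathcal A$ and lies within distance $q/b$ of it. Hence $\phi^*\ge\min_K\max_{\mathcal A}J$, while $\max_{\mathcal U}J^*\to\max_{\mathcal A}J^*$ as $b\to\infty$. The gap persists for large $b$.

**Item 2.** We have $\phi(0)=1/(1-q^2)$. For $k\ne0$, one of the models $[\pm q,1]$ has a closed-loop pole of modulus greater than $q$, so $\phi(k)>\phi(0)$. Thus $0$ solves (2).

If $\phi^*=J^*(C^\dagger)$, then $K^*(C^\dagger)=0$. Every model in the ball has $B\ne0$, so $RK=B^\top PM$ forces $A^\dagger=0$. But then $J^*(C^\dagger)=1<\phi^*$, a contradiction. ∎
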